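# Solving Random Systems of Quadratic Equations at the Message Passing Threshold with Annealed Tanh Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a unit vector $x\in\mathbb R^n$ from $m$ Gaussian magnitudes $y_i=|a_i^Tx|$. Bayes-optimal approximate message passing succeeds when $m/n$ exceeds $\delta_*=1.128\ldots$, whereas the guarantees for gradient descent require a large, usually unspecified, ratio. We close this gap. For every ratio above $\delta_*$ we give an explicit one-parameter family of empirical risks, built from the tanh weight, whose local minima lead from a spectral estimator to the signal. Each of these minima lies in a strongly convex basin whose radius and curvature do not depend on $n$. Consequently, gradient descent from a random start, with no momentum or Onsager term and with any sufficiently slow annealing schedule, recovers $\pm x$ to accuracy $\epsilon$ in $O(\log n+\log(1/\epsilon))$ iterations.

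## 1 Introduction

Real phase retrieval asks for a vector $x$, up to sign, given
$$y_i=|a_i^Tx|,\qquad a_i\sim\mathcal N(0,I_n),\qquad i=1,\dots,m .$$
Wirtinger flow (Candès et al., 2015) runs gradient descent on a nonconvex loss from a spectral initialization. Its truncated and reweighted descendants succeed when $m\ge Cn$ for a sufficiently large $C$ (Chen and Candès, 2017; Wang et al., 2018). The recent guarantee of Kovačević et al. (2026) for full-batch gradient descent is of the same kind. Luo and Zhang (2019) derived a tanh weight from the crystallographic likelihood, let their weights vary in time, and observed recovery at $m/n=1.7$ and often at $1.5$. Their theory also needs a large ratio. This leaves open how few equations such a flow really requires.

The benchmark is approximate message passing (AMP). Bayes-optimal AMP reaches any fixed accuracy above $\delta_*\approx1.13$ (Barbier et al., 2019), from a spectral start (Mondelli and Venkataramanan, 2021) or a random one (Chen et al., 2026). No first-order method beats it in a bounded number of iterations (Celentano et al., 2020; Montanari and Wu, 2022). Lattice reduction needs only $n+1$ equations, but it relies on exponentially precise data (Song et al., 2021).

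AMP stores an auxiliary vector in $\mathbb R^m$ and subtracts a memory term at each step. Gradient methods lack this term and fall well short of AMP in experiments (Montanari and Wu, 2022). Heuristic analyses of standard losses attribute their failures to spurious minima (Sarao Mannelli et al., 2020; Maillard et al., 2026). We show that a suitably annealed loss removes the whole gap.

Our contributions are as follows.

1. For every $\delta>\delta_*$ we construct a path of empirical risks with uniformly strongly convex local minima, joining a spectral estimator to any prescribed neighborhood of $x$ (Theorem 5).
2. We deduce that gradient descent solves the system exactly at every such ratio, in particular from $1.13n$ equations (Theorem 6). The schedule only has to be slow, and the annealing tolerates adversarial gradient errors of constant size.
3. We give an explicit ratio above which a scale-invariant flow satisfies the local regularity condition (Proposition 4). For the RTanhWF method of Luo and Zhang it is below $1.119$, so their method can serve as our last stage.

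Several ingredients come from earlier work. Deforming an easy loss into a hard one is graduated nonconvexity (Blake and Zisserman, 1987). Obtaining a loss by inverting a proximal map is due to Bean et al. (2013) and Advani and Ganguli (2016); see also Aubin et al. (2020). Condition (S2) below is the replicon condition of Bolthausen (2014), which Vilucchio et al. (2025) used to analyze a fixed nonconvex loss. Proving local convexity by Gaussian conditioning followed by a comparison inequality follows Celentano (2024).

The new difficulty is to keep the minimum stable along the entire path. The exact Bayes weight violates (S2) once the squared correlation with $x$ exceeds about $0.85$, and near $\delta_*$ there is almost no room to modify it. We show that adding one linear term is enough.

Section 2 defines the algorithm and Section 3 evaluates the threshold. Section 4 contains the convergence analysis, and Section 5 concludes. The propositions are proved in the appendices.

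## 2 Annealed Tanh Wirtinger Flow

Throughout, $x$ is a fixed unit vector and $m/n\to\delta$. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $n$. We attach two independent uniform labels $\omega_i,\omega_i'\in[0,1]$ to each equation and write $Y_i=(y_i,\omega_i,\omega_i')$. The labels decide which equations are used at which stage.

For $q\in(0,1)$ put $v=\sqrt{1-q}$. An estimate with squared correlation $q$, independent of $a_i$, is described by the scalar model
$$X\sim\mathcal N(0,1),\qquad Y=(|X|,\omega,\omega'),\qquad P=qX+v\sqrt q\,G,$$
where $G$ is an independent standard Gaussian. Then $P$ and $X-P$ are independent, with variances $q$ and $v^2$. Bayes' rule gives the tanh weight
$$T=\mathbb E[X\mid P,Y]=|X|\tanh(P|X|/v^2).$$
Define
$$N(q)=\int_0^\infty\frac{\operatorname{sech}(\pi s/2)}{(1+qs^2)^{3/2}}\,ds,\qquad \Omega(v)=\frac{1-vN(q)}{q},\qquad \delta_*=\sup_{0\le v<1}\frac1{\Omega(v)}. \tag{1}$$
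Appendix A shows that $\mathbb E(T-P)^2=qv^2\Omega$. Hence $\delta_*$ is exactly the AMP threshold of Chen et al. (2026, eq. (18)). By Lemma 1 below, the supremum is attained at a unique point $v_c$. Put $q_c=1-v_c^2$.

**From weights to losses.** A *weight* is a function $u(p,Y)$ that is odd and $C^1$ in $p$. We write $u'$ for its $p$-derivative. A fitted vector depends on $a_i$, so its $i$th prediction is biased toward the data. We design the loss so that this bias equals $u$.

Suppose $-1+c_0\le u'\le1/c_0$ for some $c_0>0$. Then $p\mapsto p+u$ is an increasing bijection, and we define
$$\varphi\big(p+u(p,Y),Y\big)=u(p,Y),\qquad L(z)=-\frac1{nq}\sum_{i=1}^m\int_0^{\sqrt q\,a_i^Tz}\varphi(r,Y_i)\,dr. \tag{2}$$
This is an ordinary empirical risk. It is even and $C^2$, and we minimize it on the unit sphere.

We call the pair $(q,u)$ **stable** if, with $u$ and $u'$ evaluated at $(P,Y)$,
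$$\delta\,\mathbb E[u(X-P)]=qv^2,\qquad \delta\,\mathbb E u^2=qv^2, \tag{S1}$$
$$\delta\,\mathbb E u'^2<1, \tag{S2}$$
$$\delta\,\mathbb E\Big[u'\Big(\frac{(X-P-u)^2}{v^2}-1\Big)\Big]<1. \tag{S3}$$
Condition (S1) will produce a stationary point with squared correlation $q$. Condition (S2) gives positive curvature orthogonally to the signal, and (S3) handles the remaining direction.

**The path.** Fix a small $\varepsilon>0$ and a large $K$, and put $\bar y=\min(y,K)$. Let
$$q_0=\frac{2\delta-1}{2\delta+4},\qquad \delta_q=\begin{cases}(1+\varepsilon)/\Omega(v),&q\le q_c,\\ (1+\varepsilon)\delta_*,&q\ge q_c.\end{cases}$$
We use a spectral weight at $q=q_0$ and a tanh weight at each $q\ge q_0$:
$$u^{\rm sp}=\kappa(\bar y^2-1)p+tp,\qquad u^{\rm th}_q=\mathbf 1\{\omega\le\delta_q/\delta\}\Big[\kappa\Big(\bar y\tanh\frac{p\bar y}{v^2}-p\Big)+tp\Big]. \tag{3}$$
For each weight, the first equation of (S1) determines $\kappa$, and $t$ is the larger root of the second. When $K=\infty$, the spectral weight has $\kappa=1/(2\delta)$ and $t=0$, while the tanh weight has
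$$\kappa=\frac1{\delta_q\Omega},\qquad t=v\sqrt{\frac{1-\kappa}{\delta_q}}. \tag{4}$$

Given $q_1\in(q_0,1)$, define pairs $(q(\tau),u_\tau)$ for $\tau\in[0,2]$.

- For $\tau\le1$, take $q(\tau)=q_0$. Use $u^{\rm th}_{q_0}$ if $\omega'\le\tau$ and $u^{\rm sp}$ otherwise.
- For $\tau\ge1$, take $q(\tau)=q_0+(\tau-1)(q_1-q_0)$ and $u_\tau=u^{\rm th}_{q(\tau)}$.

Let $L_\tau$ be the corresponding loss (2), and let
$$\mathsf S_\tau(z)=\frac{z-\mu\nabla L_\tau(z)}{\|z-\mu\nabla L_\tau(z)\|}$$
be a projected gradient step.

> **Algorithm 1: Annealed Tanh Wirtinger Flow**
>
> **Input:** the data, a step size $\mu$, and a schedule $0=\tau_0\le\dots\le\tau_M=2$.
>
> **Initialization:** draw $z$ uniformly from the sphere and apply $\mathsf S_0$ a total of $\lceil C\log n\rceil$ times.
>
> **Annealing:** for $k=1,\dots,M$, set $z\leftarrow\mathsf S_{\tau_k}(z)$.
>
> **Refinement:** repeat $z\leftarrow z-\mu\mathcal G(z)$, where
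> $$\mathcal G(z)=\frac1n\sum_{i=1}^m\tanh\Big(\frac{(a_i^Tz)^2}{y_i^2}\Big)\big(a_i^Tz-y_i\operatorname{sgn}(a_i^Tz)\big)a_i. \tag{5}$$

The refinement is the RTanhWF update of Luo and Zhang, with its time-varying coefficient set to one and without momentum.

## 3 Numerical Evaluation of the Threshold

The proof needs the numerical values of three one-dimensional integrals. We compute them with error bounds. Primes on $\Omega$ denote derivatives in $v$.

**Lemma 1.** *The function $\Omega$ is strictly convex on $[0,1)$, with $\Omega(0)=1$ and minimizer $v_c\in(0,0.4)$. Moreover $1.128<\delta_*<1.129$, and*
$$\Omega''\le2\Omega^2\quad\text{on }[0,0.4]. \tag{6}$$

*Proof.* Let $N_j=(-1)^jd^jN/dq^j$. By (1), these functions are positive and decreasing in $q$, and $N_3\le7N_2/(2q)$. Since $N(0)=1$,
$$\Omega=\frac1{1+v}+v\int_0^1N_1\big(s(1-v^2)\big)\,ds .$$
The integrand is positive, increasing and convex in $v$. Hence $\Omega''\ge2/(1+v)^3$. Differentiating $q\Omega=1-vN$ twice gives
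$$q\Omega'=2v\Omega-N-2v^2N_1, \tag{7}$$
$$q(\Omega''-2\Omega^2)=2v\,\Xi,\qquad \Xi:=\Omega N+2\Omega'-3N_1-2v^2N_2. \tag{8}$$

Take $v=0.4$, so that $q=0.84$, and let
$$I_j=\int_0^\infty(1+0.84s^2)^{-j-1/2}\operatorname{sech}(\pi s/2)\,ds .$$
The trapezoidal sums over $s=0,\frac14,\dots,4$, with half weight at $s=0$ only, give
$$I_1\approx0.63894,\qquad I_2\approx0.53542,\qquad I_3\approx0.46917 .$$

For a function analytic and uniformly decaying in $|\operatorname{Im}s|<a$, with $L^1$ norm at most $M_0$ on each horizontal line, the trapezoidal rule of step $h$ on $\mathbb R$ has error at most $2M_0/(e^{2\pi a/h}-1)$ (Trefethen and Weideman, 2014, Theorem 5.1). For $a=3/4$ we have $|1+0.84s^2|\ge0.5275$ and $|\cosh(\pi s/2)|\ge\cos(3\pi/8)\cosh(\pi\operatorname{Re}s/2)$. Thus $M_0\le50$, and this error is below $10^{-6}$. The omitted nodes contribute at most $14.44^{-3/2}(4/\pi)e^{-2\pi}<4.4\cdot10^{-5}$. Each displayed value is therefore correct to $6\cdot10^{-5}$.

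Since $N=I_1$, $N_1=\frac3{2q}(I_1-I_2)$ and $N_2=\frac{15}{4q^2}(I_1-2I_2+I_3)$, we obtain the following bounds at $v=0.4$.

| | $N$ | $N_1$ | $N_2$ | $\Omega$ | $\Omega'$ |
|---|---|---|---|---|---|
| lower | 0.6385 | 0.184 | 0.196 | 0.8859 | 0.011 |
| upper | 0.6395 | 0.186 | 0.200 | 0.8865 | 0.015 |

As $\Omega'(0)=-N(1)<0$, we get $0<v_c<0.4$. On $[0,0.4]$ we have $\Omega''\ge0.728$, so $0\le\Omega(0.4)-\Omega(v_c)\le0.015^2/1.456$. This gives the bounds on $\delta_*$.

The table also gives $\Xi(0.4)\le0.567+0.030-0.552-0.062<0$. On $[0,0.4]$ we have $N\le0.64$, $\Omega'\ge-0.64$ and $N_2\le0.2$. Therefore
$$\Xi'=\Omega'N+2v\Omega N_1+2\Omega''-10vN_2-4v^3N_3\ge-0.41+1.456-0.8-0.214>0 .$$
Hence $\Xi<0$ on $[0,0.4]$, and (8) yields (6). ∎

## 4 Convergence Analysis of the Annealed Flow

The first proposition concerns only the scalar model.

**Proposition 2 (stability).** *Let $\delta>\delta_*$ and $q_1\in(q_0,1)$. If $\varepsilon$ is small enough, and then $K$ is large enough, all pairs $(q(\tau),u_\tau)$ are well defined and stable. They satisfy $-1+c_0\le u_\tau'\le1/c_0$ for a common $c_0>0$.*

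Fix such parameters, and let $A$ be the matrix with rows $a_i^T$. Smoothness is immediate. The derivatives $\varphi_\tau'=u_\tau'/(1+u_\tau')$ are uniformly bounded, and $\|A\|\le C\sqrt n$ w.h.p. Hence $\|\nabla^2L_\tau(z)\|\le C$ for all $\tau$ and $z$. Curvature is the substantial part.

**Proposition 3 (local curvature).** *On an extension of the probability space there are random unit vectors $\hat z_\tau$ and deterministic numbers $\lambda_\tau$ with the following properties.*

*(a) In probability, $\langle\hat z_\tau,x\rangle\to\sqrt{q(\tau)}$ and $\|\hat z_\tau-\hat z_\sigma\|\to\mathsf d(\tau,\sigma)$, where $\mathsf d$ is continuous and vanishes on the diagonal.*

*(b) For each $\tau$ and $\varrho>0$ there is a neighborhood of $\tau$ such that, w.h.p., $\|\nabla L_\sigma(\hat z_\tau)+\lambda_\tau\hat z_\tau\|\le\varrho$ for all $\sigma$ in it.*

*(c) For each $\tau$ there are $c,r>0$ and a neighborhood of $\tau$ such that, w.h.p.,*
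$$h^T\big(\nabla^2L_\sigma(w)+\lambda_\tau I\big)h\ge c\|h\|^2$$
*for all $\sigma$ in it, all $w$ with $\|w-\hat z_\tau\|\le r$, and all $h$ with $|\langle h,\hat z_\tau\rangle|\le r\|h\|$.*

Near the signal we use the regularity condition of Candès et al. (2015).

**Proposition 4 (regularity near the signal).** *Let $\chi$ be bounded and continuous at $1$, with $\chi(1)>0\ge\inf\chi$. Put*
$$\mathcal G_\chi(z)=\frac1n\sum_i\chi\Big(\frac{a_i^Tz}{a_i^Tx}\Big)a_ia_i^T(z-x).$$
*If $\delta>1-\inf\chi/\chi(1)$, there are $r_0,c,C>0$ such that, w.h.p., for all $\|z-x\|\le r_0$,*
$$\langle\mathcal G_\chi(z),z-x\rangle\ge c\|z-x\|^2,\qquad\|\mathcal G_\chi(z)\|\le C\|z-x\| .$$
*This applies to (5) whenever $\delta\ge1.119$.*

These propositions give the two main theorems.

**Theorem 5 (a path of strongly convex minima).** *Let $\delta>\delta_*$, with parameters as in Proposition 2. There are $c,r,\mu_0>0$ such that, w.h.p., every $L_\tau$ has a local minimizer $z_\tau$ on the sphere with the following properties.*

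1. *On the cap $\|z-z_\tau\|\le r$, the spherical Hessian of $L_\tau$ is at least $cI$, and $\|\mathsf S_\tau(z)-z_\tau\|\le(1-c\mu)\|z-z_\tau\|$ for $0<\mu\le\mu_0$.*
2. *$\sup_\tau|\langle z_\tau,x\rangle-\sqrt{q(\tau)}|\to0$ in probability.*
3. *For each $\varrho>0$ there is $\varsigma>0$ such that, w.h.p., $\|z_\tau-z_\sigma\|\le\varrho$ whenever $|\tau-\sigma|\le\varsigma$.*

*Proof.* Fix $\tau$ and take $c,r$ from Proposition 3(c). The spherical Hessian of $L_\sigma$ at $z$ is the form $\nabla^2L_\sigma(z)-\langle z,\nabla L_\sigma(z)\rangle I$ on $z^\perp$. By (b) and smoothness, we may shrink $r$ and the neighborhood so that $-\langle z,\nabla L_\sigma(z)\rangle$ is within $c/4$ of $\lambda_\tau$ on the cap of radius $r$ about $\hat z_\tau$. The spherical Hessian is then at least $3c/4$ on this cap.

Shrink the neighborhood further, so that $\mathsf d(\tau,\sigma)<r/4$ and the spherical gradient at $\hat z_\tau$ is a small multiple of $cr$. By strong convexity, $L_\sigma$ has exactly one critical point in the cap, and it lies within $r/4$ of $\hat z_\tau$. Cover $[0,2]$ by finitely many closed intervals lying inside such open neighborhoods. This makes the constants uniform.

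Given $\varrho>0$, part (b) and compactness provide a finite set of parameters with the following property: w.h.p. each $\sigma$ is within $\varrho$ of a member $\tau'$ for which $\|\nabla L_\sigma(\hat z_{\tau'})+\lambda_{\tau'}\hat z_{\tau'}\|\le\varrho$. For small $\varrho$, the point $\hat z_{\tau'}$ lies in every cap assigned to $\sigma$. The critical points in these caps are therefore within $C\varrho$ of $\hat z_{\tau'}$, and by uniqueness they coincide. This defines $z_\sigma$. Claims 2 and 3 now follow from (a).

It remains to prove contraction. Write $\nabla L_\sigma(z_\sigma)=-\lambda z_\sigma$, where $|\lambda-\lambda_\tau|\le c/4$. For $z$ in the cap, put $h=z-z_\sigma$ and $F=\nabla L_\sigma(z)+\lambda z$. Since $h\perp z+z_\sigma$, part (c) applies along the segment joining the two points. It gives
$$\langle F,h\rangle\ge\tfrac34c\|h\|^2,\qquad\|F\|\le C\|h\| .$$
We have $\mathsf S_\sigma(z)=w/\|w\|$, where $w=z-\mu'F$ and $\mu'=\mu/(1+\mu\lambda)$. For small $\mu$,
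$$\|\mathsf S_\sigma(z)-z_\sigma\|^2\le\frac{\|w-z_\sigma\|^2}{\|w\|}\le\frac{1-c\mu'}{1-C\mu'\|h\|}\,\|h\|^2 .$$
Decreasing $r$ and $c$ proves claim 1. ∎

### 4.1 Initialization and exact recovery

**Theorem 6 (exact recovery).** *Let $\delta>\delta_*$. There are $\varepsilon,K,q_1,\mu_0$, depending only on $\delta$, such that for each $\mu\in(0,\mu_0]$ there are $C,\varsigma,c>0$ with the following property. With high probability, simultaneously for all schedules with increments at most $\varsigma$, the $j$th refinement iterate $z^j$ of Algorithm 1 satisfies*
$$\min_\pm\|z^j\pm x\|\le(1-c)^j\qquad\text{for all }j\ge0 .$$
*This remains true if every gradient in the annealing stage is perturbed by an arbitrary vector of norm at most $c$.*

With an evenly spaced schedule, the annealing stage takes $O(1)$ steps. Accuracy $\epsilon$ then costs $O(mn(\log n+\log(1/\epsilon)))$ arithmetic operations and scalar function evaluations.

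*Proof.* By Lemma 1, $\delta>1.128$, so Proposition 4 applies to (5). Take $r_0\le1$ from it, and choose $q_1>q_0$ with $2-2\sqrt{q_1}<r_0^2/9$. Apply Theorem 5, and put $r'=\min(r,r_0)/3$.

The first loss is quadratic:
$$L_0(z)=-\tfrac12z^T\Sigma z,\qquad\Sigma=\frac1n\sum_i\frac{b_i}{1+b_i}\,a_ia_i^T,\qquad b_i=\kappa(\bar y_i^2-1)+t .$$
By claim 1 of Theorem 5, $z_0$ is a top eigenvector of $\Sigma$, and the spectral gap is at least $c$. The map $\mathsf S_0$ is a power iteration for $I+\mu\Sigma$, which is positive definite for small $\mu$. A uniform random vector has overlap at least $1/n$ with $\pm z_0$ w.h.p. Hence $C\log n$ steps bring it within $r'$ of $\pm z_0$. All updates are odd in $z$, so we may assume the sign is $+$.

Choose $\varsigma$ so that consecutive minimizers are at most $c\mu r'/2$ apart. Choose the error tolerance so that a gradient error moves an iterate by at most $c\mu r'/2$. If an iterate is within $r'$ of $z_{\tau_{k-1}}$, the next one is within
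$$(1-c\mu)\big(r'+\tfrac12c\mu r'\big)+\tfrac12c\mu r'\le r'$$
of $z_{\tau_k}$. By claim 2, annealing ends within $r_0$ of $x$.

Finally, Proposition 4 gives
$$\|z-\mu\mathcal G(z)-x\|^2\le(1-2c\mu+C^2\mu^2)\|z-x\|^2$$
throughout that ball. This is a contraction for small $\mu$. ∎

## 5 Concluding Remarks

Gradient descent on an annealed tanh loss solves random real quadratic systems at every ratio above the threshold of Bayes-optimal AMP. The memory term of AMP is therefore not needed to reach that threshold. Its role can be played by the shape of the loss, and the iterates can stay inside strongly convex basins throughout the annealing.

The results are asymptotic. We have not estimated the step size or annealing speed as $\delta\downarrow\delta_*$, and we make no claim about performance at moderate $n$. The proof of Proposition 3 uses only (S1)–(S3) and the regularity of the weights, so it also applies to other observation models. The inequality (6) is specific to noiseless real magnitudes. Whether stable paths reach the AMP threshold for noisy or complex measurements is not settled here.

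## Appendix A. Proof of Proposition 2: the stability conditions

We take $K=\infty$ until the end of Section A.3.

### A.1 Moments of the tanh weight

Substitute $P=v\sqrt q\,\xi$ and $X=v\zeta$, and put $\theta=\sqrt q\,\xi\zeta$. The density of $(\xi,\zeta)$ is $ve^\theta$ times the standard Gaussian density. Write $\mathbb E_0$ for the standard Gaussian expectation. For functions $F$ even in $\zeta$, we then have $\mathbb EF=v\,\mathbb E_0[F\cosh\theta]$. In these variables,
$$T=v\zeta\tanh\theta,\qquad T'=\zeta^2\operatorname{sech}^2\theta .$$

We use the identities
$$\operatorname{sech}\theta=\int_0^\infty\cos(s\theta)\operatorname{sech}(\pi s/2)\,ds,\qquad 2\operatorname{sech}^3=\operatorname{sech}-\operatorname{sech}'',$$
$$\mathbb E_0[\zeta^2\cos s\theta]=(1+qs^2)^{-3/2},\qquad\mathbb E_0[\zeta^4\cos s\theta]=3(1+qs^2)^{-5/2}.$$
They give $\mathbb ET'=vN$ and $\mathbb ET'^2=\frac32vN+v^3N_1$. Also $v^2T'=\operatorname{Var}(X\mid P,Y)$. Combining these facts with (7),
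$$\mathbb E(T-P)^2=qv^2\Omega,\qquad\mathbb E(T'-1)=-q\Omega,\qquad\mathbb E(T'-1)^2=\Omega+\Delta, \tag{9}$$
where $\Delta=-\frac12vq\,\Omega'$.

### A.2 The tanh pairs

Take $\varepsilon$ so small that $(1+\varepsilon)\delta_*\le\min(\delta,1.13)$. The indicator in (3) simply replaces $\delta$ by $\delta_q$ in (S1)–(S3). Since $\mathbb E[P(T-P)]=0$, (9) shows that (4) solves (S1).

Put $\eta=1-\kappa>0$ and
$$e=\frac{\eta(T-P)-tP}{v},\qquad Q=\mathbb E[T'e^2]\ge0 .$$
Then $\mathbb Ee^2=\eta q\Omega$. Where the indicator equals one, we have $u'=\kappa(T'-1)+t$ and
$$\mathbb E[(X-P-u)^2\mid P,Y]=v^2(T'+e^2).$$
Substituting (4) and (9), the left sides of (S2) and (S3) are, respectively,
$$1+\frac{\kappa\Delta}\Omega-q(2t+\eta),\qquad 1+\frac{\Delta+Q}\Omega-q(t+\eta).$$
Both conditions therefore follow from
$$\Delta+Q<q\Omega\,(t+\eta). \tag{10}$$

We have $e=\eta\zeta\tanh\theta-(\eta+t)\sqrt q\,\xi$, a difference of two terms of the same sign. Hence
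$$Q=v\,\mathbb E_0[\zeta^2e^2\operatorname{sech}\theta]\le v\big(3\eta^2+(\eta+t)^2\big). \tag{11}$$

*Case $q_0\le q\le q_c$.* Here $\Delta\le0$ by Lemma 1, and $\eta+t=O(\sqrt\varepsilon)$ uniformly in $q$. Also $Q\le4(\eta+t)^2$ and $q\Omega\ge0.88q_0$. So (10) holds for small $\varepsilon$.

*Case $q>q_c$.* Now $v<0.4$, $0.88<\Omega\le1$ and $\Omega'<0$. Put $\Omega_0=1/\delta_q<\Omega(v_c)$, so that $\Omega-\Omega_0=\eta\Omega$. Multiply (6) by $2|\Omega'|$ and integrate from $v$ to $v_c$. This gives
$$\Omega'^2\le\tfrac43(\Omega^3-\Omega_0^3)=4\eta\Omega^2\Omega_0+\tfrac43(\eta\Omega)^3 .$$
Since $t=v\sqrt{\eta\Omega_0}$, it follows that
$$\Delta\le q\Omega t+v\eta^{3/2}.$$
We have $\eta\le1-1/1.13<0.12$ and $t\le0.4\sqrt\eta$. Thus $v\eta^{3/2}\le0.14\eta$, and (11) gives $Q\le0.37\eta$. As $q\Omega\ge0.73$, (10) follows.

### A.3 The spectral pair, truncation and mixing

Let $u=bp$ with $b=(X^2-1)/(2\delta)$. Put $s=q_0/(1-q_0)=(2\delta-1)/5$. At $q=q_0$,
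$$\mathbb E[P(X-P)\mid X]=qv^2(X^2-1),\qquad\mathbb E[P^2\mid X]=qv^2(1+sX^2),$$
$$\mathbb E[(X-P)^2\mid X]=v^2(v^2X^2+q).$$
The second, third and fourth moments of $X^2-1$ are $2$, $8$ and $60$. Therefore $\delta\mathbb E[b(X^2-1)]=1$ and $\delta\mathbb E[b^2(1+sX^2)]=(2+10s)/(4\delta)=1$. This is (S1).

The left side of (S2) is $1/(2\delta)<1$. The left side of (S3) is
$$v^2-\frac{4q}\delta+\frac{q(8+68s)}{8\delta^2}=1-q\Big(1+\frac{0.6}\delta+\frac{0.7}{\delta^2}\Big)<1 .$$

For both weights in (3), the chosen $t$ is the larger of two distinct roots. For the tanh weight this is because $\eta>0$. For the spectral weight it is because $\mathbb E[(X^2-1)P^2]=2q^2>0$.

As $K\to\infty$, all the moments involved converge uniformly on $[q_0,q_1]$, and hence so do $\kappa$ and $t$. For large finite $K$, then, (S1) holds exactly and the strict inequalities persist. Moreover $u'$ is bounded above, and $1+u'\ge\min(1,1-\kappa+t)$ is bounded away from zero.

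For $\tau\in[0,1]$, each expectation in (S1)–(S3) is a convex combination of its values for two stable pairs with the same $q$. So these pairs are stable too. ∎

## Appendix B. Proof of Proposition 3: the local curvature condition

### B.1 A limiting description of the design matrix

Let $G_1,G_2,\dots$ be independent standard Gaussians, independent of $(X,Y)$, and let $\mathcal H=L^2(X,Y,G_1,G_2,\dots)$. Choose an orthonormal basis $(f_k)$ in which $f_k$ depends only on $X,Y,G_1,\dots,G_{k-1}$. Such a basis is obtained by suitably ordering products of Hermite polynomials with a basis of the infinite-dimensional space $L^2(X,Y)$.

Define the isometry $Jf_k=G_k$. Let $\mathcal Z=\mathbb R\oplus\mathcal H$, with $\|(\alpha,W)\|^2=\alpha^2+\delta\|W\|^2$. Set
$$\mathcal A(\alpha,W)=\alpha X+\sqrt\delta\,JW+W,\qquad\mathcal A^\dagger R=\big(\delta\,\mathbb E[RX],\ R+\sqrt\delta\,J^*R\big).$$
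Then $\langle\mathcal A^\dagger R,h\rangle=\delta\,\mathbb E[R\,\mathcal Ah]$.

Take independent vectors $g_k\sim\mathcal N(0,I_m)$ and $e_k\sim\mathcal N(0,(I-xx^T)/n)$, independent of $(a_i^Tx,Y_i)_{i\le m}$. For $R\in\mathcal H$ and $h=(\alpha,W)\in\mathcal Z$, define
$$R^\sharp=\big(R(a_i^Tx,Y_i,g_{1,i},g_{2,i},\dots)\big)_{i\le m},\qquad h^\sharp=\alpha x+\sqrt\delta\sum_k\langle W,f_k\rangle e_k .$$
By the law of large numbers, $\|R^\sharp\|^2/m\to\|R\|^2$ and $\|h^\sharp\|\to\|h\|$ in probability. Error terms below are in norm and in probability.

The following lemma is a form of Gaussian conditioning (Bolthausen, 2014; Lu, 2021).

**Lemma 7.** *These vectors can be coupled with $A$ so that, for each fixed $h$ and $R$,*
$$Ah^\sharp=(\mathcal Ah)^\sharp+o(\sqrt n),\qquad n^{-1}A^TR^\sharp=(\mathcal A^\dagger R)^\sharp+o(1). \tag{12}$$
*Moreover, for fixed $k$ and large $n$, $A$ maps $E_k=\{x,e_1,\dots,e_k\}^\perp$ into $F_k=\{f_1^\sharp,\dots,f_k^\sharp\}^\perp$. Outside an event of vanishing probability, this restriction is standard Gaussian conditionally on $(a_i^Tx,Y_i)_{i\le m}$ and $(e_j,g_j)_{j\le k}$.*

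*Proof.* Let $B$ be the restriction of $A$ to $x^\perp$. It is independent of $(a_i^Tx,Y_i)_{i\le m}$. We reveal it in rounds. Round $k$ has two steps.

1. Let $\hat f_k$ be the normalized projection of $f_k^\sharp$ onto $F_{k-1}$, and reveal $B^T\hat f_k$. Its projection onto $E_{k-1}$ is conditionally standard Gaussian. Complete this projection with independent Gaussian coordinates to obtain $\sqrt n\,e_k$.
2. Let $\hat e_k$ be the normalized projection of $e_k$ onto $E_{k-1}$, and reveal $B\hat e_k$. Its projection onto $F_k$ is conditionally standard Gaussian. Complete it in the same way to obtain $g_k$.

Stop if a projection vanishes or after $\lfloor\min(m,n)/2\rfloor$ rounds, and draw the remaining vectors independently. Any fixed round is completed w.h.p.

By construction, $B^T\hat f_j\in\operatorname{span}(\hat e_1,\dots,\hat e_j)$. So $B$ maps $E_k$ into $F_k$, and this block has not been revealed. This proves the second assertion.

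The law of large numbers gives $\hat f_k=f_k^\sharp/\sqrt m+o(1)$ and $\hat e_k=e_k+o(1)$. For $j<k$ we have
$$\langle\hat f_j,B\hat e_k\rangle=0,\qquad\langle\hat f_k,B\hat e_k\rangle=\sqrt n\,(1+o(1)),\qquad\langle\hat f_k,B\hat e_j\rangle=\langle\hat f_k,g_j\rangle .$$
Consequently
$$Be_k=g_k+\delta^{-1/2}f_k^\sharp+o(\sqrt n),\qquad n^{-1}B^Tf_k^\sharp=\sqrt\delta\,e_k+\delta\sum_{j<k}\mathbb E[f_kG_j]\,e_j+o(1).$$
Together with $Ax=X^\sharp$, this proves (12) on basis elements. Linearity, $L^2$ approximation and $\|A\|\le C\sqrt n$ give the general case. ∎

### B.2 The stationary point

Fix a pair $(q,u)$ on the path, and put $\nu^2=qv^2/\delta$. By (S1), the map
$$\Phi(W)=\nu^{-1}u\big(qX+v\sqrt q\,JW,\ Y\big)$$
sends the unit sphere of $\mathcal H$ into itself.

Expand $u(qX+v\sqrt q\,G,Y)$ in normalized Hermite polynomials of $G$, with coefficients $c_j(X,Y)$. If $W,W'$ are unit vectors with inner product $\rho$, then
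$$\|\Phi(W)-\Phi(W')\|^2=\frac2{\nu^2}\sum_j(1-\rho^j)\,\mathbb Ec_j^2\le\frac{2(1-\rho)}{\nu^2}\sum_jj\,\mathbb Ec_j^2=\delta\,\mathbb Eu'^2\,\|W-W'\|^2 .$$
By (S2), $\Phi$ is a contraction. Let $U$ be $\nu$ times its fixed point, and put
$$Z=(q,U),\qquad P=qX+\sqrt\delta\,JU,\qquad d=u'(P,Y),\qquad\lambda=1+\delta\,\mathbb Ed .$$
Then $(X,Y,P)$ has the law of Section 2. Also $U=u(P,Y)$, $\|Z\|^2=q$ and $\mathcal AZ=P+U$. In particular, $\varphi(\mathcal AZ,Y)=U$.

Gaussian integration by parts gives $\sqrt\delta J^*U=\delta(\mathbb Ed)U$ and $\mathbb E[U(P-qX)]=qv^2\,\mathbb Ed$. Since $v^2X=(X-P)+(P-qX)$, (S1) yields $\delta\,\mathbb E[UX]=\lambda q$. Thus
$$\mathcal A^\dagger\varphi(\mathcal AZ,Y)=\lambda Z .$$
Set $\hat z=Z^\sharp/\|Z^\sharp\|$. As $\varphi$ is Lipschitz, (12) implies
$$\nabla L(\hat z)+\lambda\hat z=o(1),\qquad\langle\hat z,x\rangle\to\sqrt q . \tag{13}$$

Along the path, $\Phi_\tau(W)$ and $\mathbb Eu_\tau'^2$ are continuous in $\tau$ by dominated convergence. The contractions are therefore uniform, and $Z_\tau$ is continuous in $\tau$. This proves (a).

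### B.3 The limiting Hessian

Put $D=-\varphi'(\mathcal AZ,Y)=-d/(1+d)$ and $H=\lambda+\mathcal A^\dagger D\mathcal A$. For $h=(\alpha,W)$, let $S=\alpha X+\sqrt\delta JW$, so that $\mathbb ES^2=\|h\|^2$. The pointwise identity
$$D(S+W)^2+W^2=\frac{(W-dS)^2}{1+d}-dS^2$$
gives
$$\langle h,Hh\rangle=\alpha^2+\delta\,\mathbb E\big[d(\mathbb ES^2-S^2)\big]+\delta\,\mathbb E\frac{(W-dS)^2}{1+d}. \tag{14}$$

First let $h$ lie in $\mathcal V=\{(0,W):W\perp U\}$. Then $S$ is independent of $(X,Y,P)$, and the first two terms of (14) vanish. Also $\|dS\|^2=\delta\,\mathbb Ed^2\,\|W\|^2$. By (S2) and the boundedness of $d$, the form $H$ is at least some $c>0$ on $\mathcal V$.

Next let $h\perp Z$, and put $a=\alpha/v^2$. Then $\delta\langle W,U\rangle=-aqv^2$. It follows that $S=a(X-P)+S'$, where $S'$ is centered and independent of $(X,Y,P)$. In (14), use
$$\frac{(W-dS)^2}{1+d}\ge-2aU(W-dS)-a^2(1+d)U^2 .$$
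The terms involving $S'$ cancel, and we obtain
$$\langle h,Hh\rangle\ge\frac{\alpha^2}{v^2}\Big(1-\delta\,\mathbb E\Big[d\Big(\frac{(X-P-U)^2}{v^2}-1\Big)\Big]\Big). \tag{15}$$
The factor in parentheses is positive by (S3).

Let $h_*$ minimize $\langle h,Hh\rangle$ over $\{h\perp Z,\ \alpha=1\}$. This set is a translate of $\mathcal V$, so the minimizer exists. It satisfies
$$\langle h_*,Hh_*\rangle>0,\qquad Hh_*\in\mathcal V^\perp=\operatorname{span}\{(1,0),Z\}. \tag{16}$$

### B.4 Uniform curvature in finite dimension

Call $\tilde D\in[-1/(1+c_0),\,1/c_0]^m$ *$\varrho$-close* if $\|\tilde D-D^\sharp\|\le\varrho\sqrt m$. Write
$$\tilde H=\lambda I+n^{-1}A^T\operatorname{diag}(\tilde D)A .$$

**Lemma 8.** *There are $c,\varrho>0$ such that, w.h.p., $h^T\tilde Hh\ge c\|h\|^2$ for all $\varrho$-close $\tilde D$ and all $h\perp Z^\sharp$.*

We use Gordon's (1985) comparison theorem in the following form. Let $B:E\to F$ be a standard Gaussian map between Euclidean spaces, let $g\in F$ and $g'\in E$ be independent standard Gaussians, and let $\mathcal K\subset E\times F$ be compact. Then
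$$\mathbb P\big(\exists(e,w)\in\mathcal K:\ Be=w\big)\le2\,\mathbb P\big(\exists(e,w)\in\mathcal K:\ \big\|w-\|e\|g\big\|\le\|e\|\|g'\|\big). \tag{17}$$
This is the min–max comparison applied to $\min_{(e,w)\in\mathcal K}\max_{\|f\|=1}\langle f,Be-w\rangle$.

*Proof of Lemma 8.* For $1\le\beta<1+c_0$, put
$$\psi(s)=\frac s{1+\beta s},\qquad\gamma=\lambda+\delta\,\mathbb E\psi(D)-\frac1\beta .$$
At $\beta=1$ we have $\gamma=0$ and $d\gamma/d\beta=1-\delta\,\mathbb Ed^2>0$. Fix $\beta>1$ with $\gamma>0$.

*Step 1: vectors orthogonal to both $x$ and $Z^\sharp$.* Choose $k$ so large that $U$ is within $\varrho$ of $\operatorname{span}(f_1,\dots,f_k)$, and $D$ is within $\varrho$ of $D_k=\mathbb E[D\mid X,Y,G_1,\dots,G_k]$. Constants below do not depend on $k$ or $\varrho$.

Write a unit vector $h\perp x,Z^\sharp$ as $(0,W)^\sharp+e$, with $W\in\operatorname{span}(f_1,\dots,f_k)$ and $e\in E_k$. Put $S=\sqrt\delta JW$. With high probability, uniformly in $h$,
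$$\big|\delta\|W\|^2+\|e\|^2-1\big|\le\varrho,\qquad|\langle W,U\rangle|\le C\varrho, \tag{18}$$
and $Ah=S^\sharp+W^\sharp+Ae+o(\sqrt n)$.

Let $\mathcal K$ consist of the pairs $(e,w)\in E_k\times F_k$ with $\|w\|\le C\sqrt n$ for which
$$\lambda+\frac1n\sum_i\tilde D_i\,(S^\sharp+W^\sharp+w)_i^2\le\frac\gamma2 \tag{19}$$
holds for some $W$ satisfying (18) and some $\tilde D$ in the same cube with $\|\tilde D-D_k^\sharp\|\le3\varrho\sqrt m$. This set is compact and is determined by the conditioning variables in Lemma 7. We may therefore apply (17) conditionally.

Suppose $(e,w)\in\mathcal K$ satisfies the inequality on the right of (17). Write $S^\sharp+W^\sharp+w=\Gamma+\Theta$, where
$$\Gamma=S^\sharp+\|e\|g,\qquad\Theta=W^\sharp+(w-\|e\|g).$$
The two summands of $\Theta$ are orthogonal. Hence
$$\|\Theta\|^2/n\le\delta\|W\|^2+\|e\|^2+o(1)\le1+2\varrho .$$
Since $1+\beta\tilde D_i>0$, completing the square gives
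$$\tilde D_i(\Gamma_i+\Theta_i)^2\ge\psi(\tilde D_i)\Gamma_i^2-\Theta_i^2/\beta .$$

Up to a negligible error, $\Gamma$ ranges over bounded combinations of $k+1$ independent Gaussian vectors. The law of large numbers holds uniformly over this family, and the empirical fourth moments are bounded. By Cauchy–Schwarz, replacing $\tilde D$ by $D_k^\sharp$ changes $m^{-1}\sum_i\psi(\tilde D_i)\Gamma_i^2$ by $O(\varrho)$. By (18), $S$ is within $O(\varrho)$ of a Gaussian independent of $D$. Therefore
$$\frac1m\sum_i\psi(\tilde D_i)\Gamma_i^2=\mathbb E\psi(D)+O(\varrho).$$
So the left side of (19) is at least $\gamma-C\varrho$, a contradiction for small $\varrho$.

The right side of (17) thus tends to zero. We conclude that, w.h.p., $h^T\tilde Hh\ge\frac\gamma3\|h\|^2$ for all $\varrho$-close $\tilde D$ and all $h\perp x,Z^\sharp$.

*Step 2: the remaining direction.* The entries of $\tilde D-D^\sharp$ are bounded, and $\mathcal Ah_*$ is square integrable. Truncating $\mathcal Ah_*$ and applying (12) shows that, w.h.p. and uniformly in $\tilde D$,
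$$\|\tilde Hh_*^\sharp-(Hh_*)^\sharp\|\le\iota(\varrho),\qquad\text{where }\iota(\varrho)\to0\text{ as }\varrho\to0 .$$
Every $h\perp Z^\sharp$ has the form $\alpha h_*^\sharp+h_2+o(\|h\|)$ with $h_2\perp x,Z^\sharp$. By (16), the cross term is small. With Step 1, this gives
$$h^T\tilde Hh\ge\alpha^2\langle h_*,Hh_*\rangle+\tfrac\gamma3\|h_2\|^2-\big(C\iota(\varrho)+o(1)\big)\|h\|^2 .$$
For small $\varrho$ this is at least $c\|h\|^2$. ∎

### B.5 Completion of the proof

Fix $\tau$ and let $R=\mathcal AZ_\tau$. Almost surely, the labels $\omega,\omega'$ differ from their cutoffs at time $\tau$. Hence $\varphi_\sigma(s,Y)$ and $\varphi_\sigma'(s,Y)$ are almost surely continuous at $(\sigma,s)=(\tau,R)$. They are bounded by $C|s|$ and $C$, respectively. By dominated convergence, their oscillations over a shrinking neighborhood of $(\tau,R)$ tend to zero in $L^2$.

If $\|w-\hat z_\tau\|\le r$, then (12) gives
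$$\big\|\sqrt{q(\sigma)}\,Aw-R^\sharp\big\|\le C\big(r+|\sigma-\tau|+o(1)\big)\sqrt m .$$
Take $w=\hat z_\tau$. The Lipschitz bound on $\varphi_\sigma$, the law of large numbers for its oscillation, and (13) prove (b).

For general $w$, Markov's inequality shows that all but a small fraction of the coordinates of this difference are small. Thus, for small $r$ and $|\sigma-\tau|$, the vector with entries
$$\tilde D_i=-\varphi_\sigma'\big(\sqrt{q(\sigma)}\,a_i^Tw,\ Y_i\big)$$
is $\varrho$-close, w.h.p. simultaneously for all such $\sigma$ and $w$. For this vector, $\tilde H=\nabla^2L_\sigma(w)+\lambda_\tau I$. Lemma 8 gives (c) for $h\perp\hat z_\tau$. Since $\|\tilde H\|\le C$, the bound extends to $|\langle h,\hat z_\tau\rangle|\le r\|h\|$ after decreasing $r$ and $c$. ∎

## Appendix C. Proof of Proposition 4: regularity near the signal

Fix a small $\varsigma>0$, and let $\Pi$ be the projection onto the range of $A$. This range is a uniformly random $n$-dimensional subspace of $\mathbb R^m$. For a fixed unit vector $w$, concentration on the sphere gives $\|\Pi w\|\le\sqrt{n/m}+s$ with probability at least $1-2e^{-cs^2m}$.

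The unit vectors with at most $\epsilon m$ nonzero entries have an $s$-net of size at most $(3e/(\epsilon s))^{\epsilon m}$. Choose $s$, and then $\epsilon$, small. A union bound shows that w.h.p. all these vectors satisfy $\|\Pi w\|^2\le1/\delta+\varsigma$. By duality,
$$\sum_{i\in I}(a_i^Th)^2\le(1/\delta+\varsigma)\|Ah\|^2\qquad\text{for all }h\text{ and all }|I|\le\epsilon m. \tag{20}$$

Choose $b>0$ so that $\chi\ge\chi(1)-\varsigma$ on $[1-b,1+b]$. For $h=z-x$ with $\|h\|\le r_0$, let $I=\{i:|a_i^Th|>b|a_i^Tx|\}$. Each $i\in I$ satisfies $|a_i^Tx|\le\sqrt{r_0}$ or $|a_i^Th|>b\sqrt{r_0}$. So w.h.p., uniformly in $h$,
$$|I|\le\big(\sqrt{r_0}+Cr_0/b^2\big)m\le\epsilon m$$
when $r_0$ is small. By (20),
$$\langle\mathcal G_\chi(z),h\rangle\ge\frac{\|Ah\|^2}n\Big[\chi(1)-\varsigma-\big(\chi(1)-\inf\chi\big)\Big(\frac1\delta+\varsigma\Big)\Big].$$
The bracket is positive for small $\varsigma$. Since $\delta>1$, we also have $\|Ah\|^2\ge cn\|h\|^2$ w.h.p. This proves the curvature bound. The norm bound follows from the boundedness of $\chi$ and $\|A\|\le C\sqrt n$.

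The gradient (5) corresponds to
$$\chi(\rho)=\tanh(\rho^2)\,\frac{\rho-\operatorname{sgn}\rho}{\rho-1},\qquad\chi(1)=\tanh1>0.7615 .$$
This function is bounded and is negative only on $(-1,0)$. Moreover
$$-\inf\chi\le\max_{0\le r\le1}\frac{r^2(1-r)}{1+r}=\frac{5\sqrt5-11}2<0.0902 .$$
Hence $1-\inf\chi/\chi(1)<1.119$. ∎
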